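\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}_{\rm NN}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\Lip}{\mathrm{Lip}}
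\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Sharp Neural Scaling Laws of Deep Operator Networks:\\ A Characterization by Packing Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling laws describe how many parameters and how much data a network needs to reach a given accuracy. For Deep Operator Networks (DeepONets) and Lipschitz operators acting on Lipschitz functions of $d_1$ variables, Liu, Zhang, Liao and Schaeffer showed that $\exp(O(\varepsilon^{-d_1}\log\varepsilon^{-1}))$ parameters and samples suffice for accuracy $\varepsilon$. We determine both costs up to a factor $1+o(1)$ in the exponent. Let $P(\varepsilon)$ be the $L^2$ packing number of the input class at separation $2\varepsilon/L_G$, where $L_G$ is the Lipschitz constant of the operator. The least network size, at any depth between six and a power of $\varepsilon^{-1}$, and the minimax sample size are both $P(\varepsilon)^{1+o(1)}=\exp(\Theta(\varepsilon^{-d_1}))$. Least squares over six-layer DeepONets attains both. In particular, the optimal approximation error with $N_\#$ parameters has order $(\log N_\#)^{-1/d_1}$, even with unrestricted depth and weights. For possibly nonlinear input classes of dimension $b$, we determine the minimax rate jointly in the number $n$ of input functions and the number $n_y$ of noisy values of each output function of $d_2$ variables. It is $(nn_y)^{-2/(2+b+d_2)}+n^{-\min\{1,2/b\}}$, up to a logarithm when $b=2$, and a DeepONet attains it.
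\end{abstract}

\noindent\textbf{Key words:} deep operator learning, neural scaling law, packing number, approximation theory, minimax rate

\section{Introduction}

Many tasks in scientific computing require a map between function spaces, such as the solution operator of a differential equation. The Deep Operator Network (DeepONet) \cite{chen,lu} learns such a map by combining basis functions from a trunk net with coefficients from a branch net. As elsewhere in deep learning \cite{kaplan}, its error decreases in a regular way with the model size and the data size \cite{lu,dehoop}. This paper determines the best laws of this kind that hold for all Lipschitz operators.

Our starting point is the work of Liu, Zhang, Liao and Schaeffer \cite{source}, where inputs and outputs are Lipschitz functions of $d_1$ and $d_2$ variables. They proved that $N_\#$ parameters give uniform error $O((\log N_\#/\log\log N_\#)^{-1/d_1})$, and that $n$ training functions give squared error $O((\log n/\log\log n)^{-2/d_1})$. For inputs in a linear space of dimension $b$ they obtained the power laws $N_\#^{-1/(b+d_2)}$ and $n^{-2/(2+b+d_2)}$, up to logarithms. They left open the optimality of these bounds and the case of nonlinear low-dimensional inputs.

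The quotient $\log N_\#/\log\log N_\#$ goes back to Mhaskar and Hahm \cite{mhaskar} and also appears for ReLU approximation of functionals \cite{song}. Lower bounds that are exponential in a power of $\varepsilon^{-1}$ are known for continuous parameter selections \cite{mhaskar}, for ReLU neural operators \cite{ls}, and for bit encodings \cite{lanthaler}. The recent two-sided estimates of Weihs and Schaeffer \cite{weihs}, which cover DeepONet and multiple operator learning, still have the factor $\log\varepsilon^{-1}$ in the exponent of the upper bound. We know of no matching bounds for the size of a DeepONet in the setting of \cite{source}.

More is known about data scaling when the estimator need not be a network. For scalar responses, Meister \cite{meister} found the logarithmic minimax order under metric entropy conditions, using kernel estimators. The order $(\log n)^{-2/d_1}$ is therefore not new as a minimax rate for functionals. Sampling lower bounds for operators are given in \cite{klm}, and the different problem of a fixed product input law is treated in \cite{amp,yiliu}. The fat-shattering dimension of Lipschitz functions is a packing number \cite{ashlagi}, and \cite{aiyer,alon} show that fat-shattering governs learning without loss in the scale. These results suggest the separation $2\varepsilon/L_G$ used below, but they do not produce small networks. For nonlinear input classes of dimension $b$, Yan et al.\ \cite{yan} analyze transformers under a weaker continuity assumption on the operator. In the Lipschitz case their rate is $n^{-2/(2+b+d_2+6d_1)}$ up to logarithms. As in \cite{source}, it does not improve in order with the number $n_y$ of output observations.

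We work in the setting of \cite{source}. Let $P_U(\varepsilon)$ be the largest number of functions in the input set $U$ with pairwise $L^2$ distances exceeding $2\varepsilon/L_G$. Our results are listed below and compared with \cite{source} in Table \ref{tab}.
\begin{enumerate}
\item For every $U$, a six-layer DeepONet with $\varepsilon^{-O(1)}P_U(\varepsilon)$ parameters reaches accuracy $\varepsilon+\varepsilon^2$, and a converse holds at accuracy $\varepsilon$. For the class of all bounded Lipschitz inputs, the least size at any fixed depth $L\ge6$ satisfies
\[
\log N_\#=\log P_U(\varepsilon)+O\big(\varepsilon^{1-d_1}+\log\varepsilon^{-1}\big),
\qquad \log P_U(\varepsilon)\asymp\varepsilon^{-d_1}.
\]
This removes the $\log\log$ factor and identifies the leading term of the exponent, with no loss of a constant factor.
\item The minimax sample size obeys the same formula, uniformly in $n_y$. It is attained by least squares over the same DeepONets.
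\item For linear or nonlinear $U$ of dimension $b$, the approximation error is $O(N_\#^{-1/(b+d_2)})$. We also find the minimax squared error jointly in $n$ and $n_y$, up to a logarithm when $b=2$. It is smaller than the bound of \cite{source} by a power of $n$ whenever $n_y$ grows like a power of $n$.
\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
 & Approximation error & Squared generalization error\\ \hline
General case, \cite{source} & $(\log N_\#/\log\log N_\#)^{-1/d_1}$ & $(\log n/\log\log n)^{-2/d_1}$\\
General case, here & $(\log N_\#)^{-1/d_1}$ & $(\log n)^{-2/d_1}$\\ \hline
Linear dimension $b$, \cite{source} & $N_\#^{-1/(b+d_2)}$, up to logs & $n^{-2/(2+b+d_2)}\log^3n$\\
Metric dimension $b$, here & $N_\#^{-1/(b+d_2)}$ & $(nn_y)^{-2/(2+b+d_2)}+n^{-\min\{1,2/b\}}$\\ \hline
\end{tabular}
\caption{Orders of the upper bounds. The last term has an extra $\log n$ when $b=2$. Corollaries \ref{cor.model} and \ref{cor.data} refine the second row to asymptotic formulas.}
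\label{tab}
\end{table}

Two steps give the exact exponent. First, we cover $U$ by balls chosen in increasing order of the target value. The error of the resulting approximation has a known sign, so a shift halves it. Second, we show by stretching the domain that $\log P_U(\varepsilon)$ is stable under small relative changes of $\varepsilon$.

Section \ref{sec.prelim} fixes notation and Section \ref{sec.setup} describes the problem. The results are stated in Section \ref{sec.main} and proved in Section \ref{sec.proofs}. Section \ref{sec.concl} concludes, and the appendix contains the proofs of the lemmata.

\section{Preliminary}\label{sec.prelim}

\subsection{Neural Network}
A ReLU network with $L$ layers is a map
\[
\xb\mapsto W_L\,\ReLU\big(W_{L-1}\cdots\ReLU(W_1\xb+\mathbf b_1)\cdots+\mathbf b_{L-1}\big)+\mathbf b_L,
\]
where $\ReLU(t)=t_+=\max\{t,0\}$ acts on each coordinate. Its parameters are the entries of the $W_l$ and $\mathbf b_l$. Its size is the number of nonzero parameters. Clipping at level $a$ is denoted by $\CL_a(t)=\min\{\max\{t,-a\},a\}$.

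\subsection{Packing Number}
\begin{definition}[Packing number]
A subset of a metric space is $s$-separated if its pairwise distances are strictly larger than $s$. For a set $U\subset L^2$, we write $\cM(s,U)$ for the largest cardinality of an $s$-separated subset of $U$.
\end{definition}
Every point of $U$ lies within distance $s$ of any maximal $s$-separated subset.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector, the cardinality of a finite set, or the volume of a domain. The norm of $L^2(\Omega_U)$ is $\|\cdot\|$. For a matrix, $\|A\|_0$ counts the nonzero entries and $\|A\|_{\max}$ is the largest absolute entry. For an operator, $\|G\|_{\infty,\infty}=\sup_{u\in U,\yb\in\Omega_V}|G(u)(\yb)|$.

Positive constants $c,C,\varepsilon_0$, and those implicit in $O$ and $\asymp$, depend only on the fixed parameters in the assumptions and on the noise level $\sigma$. They never depend on $\varepsilon$, $n$, $n_y$, the network, or the sampling distributions.

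\section{Problem Setup and Deep Operator Learning}\label{sec.setup}

\subsection{Problem Setup}
Let $U$ and $V$ be sets of functions on $\Omega_U=[-\gamma_1,\gamma_1]^{d_1}$ and $\Omega_V=[-\gamma_2,\gamma_2]^{d_2}$. The unknown operator satisfies the following condition, with $L_G>0$.
\begin{assumption}\label{as.G}
The operator $G:U\to V$ satisfies $\|G(u)-G(u')\|_{L^\infty(\Omega_V)}\le L_G\|u-u'\|$ for all $u,u'\in U$.
\end{assumption}
The set of these operators is denoted by $\Lip(U)$. Examples from differential equations are given in \cite{source}.

\subsection{Deep Operator Learning}
An input $u$ is read at sensors $X=\{\xb_1,\dots,\xb_{n_x}\}\subset\Omega_U$, which gives $\ub=[u(\xb_1),\dots,u(\xb_{n_x})]^\top$. The class $\cG(X,L,K,\kappa)$ consists of the maps
\begin{equation}\label{eq.don}
H(u)(\yb)=\CL_{\beta_V}\Big(\sum_{k=1}^N a_k(\ub)\,q_k(\yb)\Big),
\end{equation}
where $\beta_V$ is the output bound in Assumption \ref{as.V} below and $N$ is arbitrary. The branch net $(a_k)_{k\le N}$ and the trunk net $(q_k)_{k\le N}$ are ReLU networks with at most $L$ layers. Their sizes add up to at most $K$, and their parameters lie in $[-\kappa,\kappa]$. We allow $L=\infty$ and $\kappa=\infty$, and always require $K\ge\max\{n_x,d_2,2\}$. The class includes the stacked networks of \cite{source}, in which each $a_k$ and each $q_k$ is a separate network. Its approximation error is
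\[
\cE(X,L,K,\kappa)=\sup_{G\in\Lip(U)}\ \inf_{H\in\cG(X,L,K,\kappa)}\|G-H\|_{\infty,\infty}.
\]

\section{Main Results}\label{sec.main}

\subsection{Assumptions}
Fix $L_U,L_V,\beta_U,\beta_V>0$.
\begin{assumption}[Input space]\label{as.U}
Let $U_*$ be the set of all $L_U$-Lipschitz functions from $\Omega_U$ to $[-\beta_U,\beta_U]$. The set $U$ is a nonempty closed subset of $U_*$.
\end{assumption}
\begin{assumption}[Output space]\label{as.V}
$V$ is the set of all $L_V$-Lipschitz functions from $\Omega_V$ to $[-\beta_V,\beta_V]$.
\end{assumption}
Assumptions \ref{as.G}--\ref{as.V} hold throughout. They make $U$ compact. Closedness is harmless, since $G$ extends to the closure of $U$. All results in the general case are expressed through
\[
P_U(\varepsilon)=\cM(2\varepsilon/L_G,U).
\]

\subsection{DeepONet Approximation Error and Model Scaling Law}

\begin{theorem}\label{thm.approx}
Let $p=3d_1+2d_2+1$.
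\begin{enumerate}[label=(\roman*)]
\item For $0<\varepsilon\le\varepsilon_0$ there is a uniform grid $X$ with $O(\varepsilon^{-2d_1})$ points such that
\[
\cE(X,6,K,\varepsilon^{-3})\le\varepsilon+\varepsilon^2
\qquad\text{for}\qquad K=\lceil\varepsilon^{-p}P_U(\varepsilon)\rceil .
\]
\item Let $0<\varepsilon<\beta_V$. If $\cE(X,L,K,\infty)\le\varepsilon$ for some $X,L,K$, then
\[
P_U(\varepsilon)\le C_0K\min\{L,K\}\log K,
\]
where $C_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Theorem \ref{thm.approx} is proved in Section \ref{pf.approx}. Its two parts concern slightly different accuracies. The next lemma (proved in Appendix \ref{app.pack}) shows that this difference is negligible for $U_*$. Its first estimate is classical \cite{kt,clements}.

\begin{lemma}\label{lem.pack}
For all sufficiently small $s>0$ we have $\log\cM(s,U_*)\asymp s^{-d_1}$. Moreover, for $0<\eta\le1/8$,
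\begin{equation}\label{eq.stable}
\log\cM((1-\eta)s,U_*)\le\log\cM(s,U_*)+C\big(\eta s^{-d_1}+s^{1-d_1}+\log s^{-1}\big).
\end{equation}
\end{lemma}

Let $N_\#(\varepsilon,L)$ be the least $K$ such that $\cE(X,L,K,\infty)\le\varepsilon$ for some $X$.

\begin{corollary}\label{cor.model}
Let $U=U_*$ and $0<\varepsilon\le\varepsilon_0$. For $6\le L<\infty$,
\begin{equation}\label{eq.model}
\log N_\#(\varepsilon,L)=\log P_U(\varepsilon)+O\big(\varepsilon^{1-d_1}+\log(L/\varepsilon)\big).
\end{equation}
Also, $\log N_\#(\varepsilon,\infty)\ge\frac12\log P_U(\varepsilon)-C\log\varepsilon^{-1}$. Hence, for large $K$ and uniformly in $6\le L\le\infty$,
\[
\inf_X\cE(X,L,K,\infty)\asymp(\log K)^{-1/d_1}.
\]
\end{corollary}

Corollary \ref{cor.model} is proved in Section \ref{pf.cor}. We note the following consequences.
\begin{itemize}
\item \textbf{Model scaling law.} We have $N_\#(\varepsilon,L)=P_U(\varepsilon)^{1+o(1)}$ whenever $L\geq 6$ and $\log L=o(\varepsilon^{-d_1})$. This range includes the depth $O(\varepsilon^{-2d_1}\log\varepsilon^{-1})$ used in \cite{source}. For $d_1=1$ and such polynomial depths, \eqref{eq.model} determines the exponentially large size up to a power of $\varepsilon$.
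\item \textbf{Optimality.} The order $(\log K)^{-1/d_1}$ cannot be improved by depth, by large weights, or by a discontinuous choice of parameters. Formula \eqref{eq.model} also holds for stacked networks. Our branch nets are already separate, and making $N$ copies of our trunk net adds only $\varepsilon^{-O(1)}$ parameters.
\item \textbf{Connection to existing works.} The construction in \cite{source} covers the whole cube of possible sensor values. Most of that cube is far from the values of any function in $U$, which causes the extra logarithm in the exponent. We cover only $U$. Thus Theorem \ref{thm.approx} also applies to smoother inputs. A ball of $C^\alpha$ with $\alpha\ge1$ has $\log\cM(s,U)\asymp s^{-d_1/\alpha}$ \cite{kt,clements}, so its optimal order is $(\log K)^{-\alpha/d_1}$.
\end{itemize}

\subsection{Generalization Error and Data Scaling Law}

\begin{setting}\label{set}
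Let $\rho_u$ and $\rho_y$ be probability measures on $U$ and $\Omega_V$. For $i\le n$ and $j\le n_y$, draw $u_i\sim\rho_u$, $\yb_{ij}\sim\rho_y$ and noise variables $\xi_{ij}$, all independently. The $\xi_{ij}$ have a common law with $\EE e^{t\xi_{ij}}\le e^{\sigma^2t^2/2}$ for all $t\in\RR$. The data are the $\ub_i$, the $\yb_{ij}$, and $v_{ij}=G(u_i)(\yb_{ij})+\xi_{ij}$.
\end{setting}

The least squares estimator over a class $\cH$ is a measurable choice of
\begin{equation}\label{eq.erm}
\widehat G\in\argmin_{H\in\cH}\frac1{nn_y}\sum_{i,j}\big(H(u_i)(\yb_{ij})-v_{ij}\big)^2 .
\end{equation}
Its squared generalization error is $\EE\cR(\widehat G)$, where
\[
\cR(H)=\iint\big(H(u)(\yb)-G(u)(\yb)\big)^2\,d\rho_y(\yb)\,d\rho_u(u).
\]
For a given noise law, the minimax risk is
\[
\cR^*(n,n_y)=\inf_{\widetilde G}\ \sup_{G\in\Lip(U),\,\rho_u,\,\rho_y}\EE\cR(\widetilde G).
\]
The infimum is over all estimators, including those that see the input functions in full.

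\begin{theorem}\label{thm.gen}
In Setting \ref{set}, let $0<\varepsilon\le\varepsilon_0$ and $n_y\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Let $\widehat G$ solve \eqref{eq.erm} over the class in Theorem \ref{thm.approx}(i). If $n\ge\varepsilon^{-p-d_1-6}P_U(\varepsilon)$, then for all $G\in\Lip(U)$, $\rho_u$ and $\rho_y$,
\[
\EE\cR(\widehat G)\le(\varepsilon+2\varepsilon^2)^2 .
\]
\item For every $n$ and every noise law, including zero noise,
\[
\cR^*(n,n_y)\ge\big(1-n/P_U(\varepsilon)\big)\varepsilon^2 .
\]
\end{enumerate}
\end{theorem}

Let $n_\#(\varepsilon)$ be the least $n$ with $\cR^*(n,n_y)\le\varepsilon^2$.

\begin{corollary}\label{cor.data}
Let $U=U_*$. Uniformly in $n_y$, for small $\varepsilon$ and large $n$,
\begin{equation}\label{eq.data}
\log n_\#(\varepsilon)=\log P_U(\varepsilon)+O\big(\varepsilon^{1-d_1}+\log\varepsilon^{-1}\big),
\qquad \cR^*(n,n_y)\asymp(\log n)^{-2/d_1}.
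\end{equation}
Both upper bounds are attained by least squares over six-layer DeepONets.
\end{corollary}

These results are proved in Sections \ref{pf.gen} and \ref{pf.cor}.
\begin{itemize}
\item \textbf{Data scaling law.} By \eqref{eq.model} and \eqref{eq.data}, $n_\#(\varepsilon)=N_\#(\varepsilon,6)^{1+o(1)}$. The optimal model size and data size thus grow together with exponent one.
\item \textbf{Effects of $n_y$ and noise.} Neither changes the leading term in \eqref{eq.data}.
\item \textbf{Connection to existing works.} The second formula in \eqref{eq.data} agrees with the scalar minimax order of \cite{meister}. An order bound on the risk determines $\log n_\#$ only up to a constant factor. The first formula, and attainment by DeepONet, are the new statements. As in \cite{source,meister}, the guarantee is uniform over input laws. Particular laws can allow faster rates \cite{yiliu}.
\end{itemize}

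\subsection{Utilizing Low-Dimensional Structures}

\begin{assumption}\label{as.low}
There are real numbers $b\ge1$ and $C_U$ such that $\cM(s,U)\le C_Us^{-b}$ for $0<s\le1$.
\end{assumption}

This holds if $U$ lies in a $b$-dimensional linear space, as in \cite{source}. It also holds if $U$ is a finite union of Lipschitz images of $[0,1]^b$, for example a compact manifold. It is equivalent to the covering condition of \cite{yan}. For lower bounds we assume that the dimension is exactly $b$, meaning that for some $c_U>0$,
\begin{equation}\label{eq.exactdim}
\cM(s,U)\ge c_Us^{-b}\qquad\text{for }0<s\le1 .
\end{equation}

\begin{theorem}\label{thm.lowapprox}
Under Assumption \ref{as.low}, for $0<\varepsilon\le\varepsilon_0$ there are sensors $X$ such that $\cE(X,6,K,\kappa)\le\varepsilon$ with $K=O(\varepsilon^{-b-d_2})$ and $\kappa=O(\varepsilon^{-1})$. If \eqref{eq.exactdim} holds, then $\cE(X,L,K,\infty)\le\varepsilon$ implies $KL\log K\ge c\varepsilon^{-b-d_2}$, for any $X,L,K$.
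\end{theorem}

Theorem \ref{thm.lowapprox} is proved in Section \ref{pf.lowapprox}. Its branch outputs share their hidden layers. At fixed depth, the rate $N_\#^{-1/(b+d_2)}$ is optimal up to a logarithm. For the data scaling law, put
\[
\omega_b(n)=\begin{cases}n^{-2/b},&b>2,\\ n^{-1}\log(2n),&b=2,\\ n^{-1},&b<2.\end{cases}
\]

\begin{theorem}\label{thm.lowgen}
Consider Setting \ref{set} under Assumption \ref{as.low}, with $n,n_y\ge1$. There are a uniform grid $X$ and a convex class $\cH$ of six-layer DeepONets, built from $\ub_1,\dots,\ub_n$ in \eqref{eq.class}, such that the estimator \eqref{eq.erm} satisfies
\begin{equation}\label{eq.lowup}
\EE\cR(\widehat G)\le C\Big((nn_y)^{-\frac{2}{2+b+d_2}}+\omega_b(n)\Big)
\end{equation}
for all $G\in\Lip(U)$, $\rho_u$ and $\rho_y$. If \eqref{eq.exactdim} holds and the noise is Gaussian with variance $\sigma^2>0$, then
\begin{equation}\label{eq.lowlow}
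\cR^*(n,n_y)\ge c\Big((nn_y)^{-\frac{2}{2+b+d_2}}+n^{-\min\{1,2/b\}}\Big).
\end{equation}
\end{theorem}

Theorem \ref{thm.lowgen} is proved in Section \ref{pf.lowgen}.
\begin{itemize}
\item \textbf{Data scaling law.} Let $b>2$. The error is governed by the total number $nn_y$ of observations until $n_y\asymp n^{(2+d_2)/b}$. Beyond that point it has order $n^{-2/b}$, and the output dimension drops out. A similar transition is known for estimating the mean of functional data \cite{cai}.
\item \textbf{Adapting to the input set.} The estimator uses $b$ and the constants in Assumptions \ref{as.G}--\ref{as.V}, but no other knowledge of $U$. Unlike the estimator of Theorem \ref{thm.gen}, it fits only the last branch layer. It does so under Lipschitz constraints, in the spirit of \cite{gkk}, so \eqref{eq.erm} is a convex quadratic program.
\end{itemize}

\section{Proof of Main Results}\label{sec.proofs}

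\subsection{Proof of Theorem \ref{thm.approx}}\label{pf.approx}

All our networks come from the following lemma (proved in Appendix \ref{app.pou}). It is a continuous version of a decision list \cite{rivest} whose tests are balls \cite{marchand}.

\begin{lemma}[Ordered partition of unity]\label{lem.pou}
Let $\zb_1,\dots,\zb_M\in\RR^D$, $s_1,\dots,s_M>0$ and $0<\tau\le1$. There is $\psi=(\psi_m)_{m\le M}:\RR^D\to[0,1]^M$ with $\sum_m\psi_m\le1$ such that:
\begin{enumerate}[label=(\alph*)]
\item if $|\zb-\zb_m|\le s_m$, then $\psi_1(\zb)+\dots+\psi_m(\zb)=1$;
\item if $\psi_m(\zb)>0$, then $|\zb-\zb_m|<(1+\tau)s_m$.
\end{enumerate}
For any matrices $A,\Theta$ of compatible dimensions, $\ub\mapsto\Theta\psi(A\ub)$ is a six-layer ReLU network of size
\[
O\big(\|A\|_0+\|\Theta\|_0+M(D^{3/2}\tau^{-1/2}+\log M)\big).
\]
Its parameters are $O\big(\|A\|_{\max}+\|\Theta\|_{\max}+\tau^{-1}+\max_m(1+|\zb_m|)/s_m\big)$.
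\end{lemma}

\noindent\textbf{The trunk net.} Given $0<h\le1$, take $N=O(h^{-d_2})$ points $\yb_k\in\Omega_V$ whose closed $h$-balls cover $\Omega_V$. Apply Lemma \ref{lem.pou} with radii $h$, $\tau=1$ and identity matrices. This gives a network of size $O(N\log 2N)$, with parameters $O(h^{-1})$, such that on $\Omega_V$
\begin{equation}\label{eq.trunk}
q_k\ge0,\qquad\sum_kq_k=1,\qquad q_k(\yb)>0\ \Longrightarrow\ |\yb-\yb_k|<2h .
\end{equation}

\noindent\textbf{Encoders.} We call $\zb(u)=A\ub\in\RR^D$ a $(\lambda,\delta)$-encoder if, for all $u,u'\in U$,
\[
|\zb(u)-\zb(u')|\le\lambda\|u-u'\|+\delta,\qquad \|u-u'\|\le\lambda|\zb(u)-\zb(u')|+\delta .
\]
Split $\Omega_U$ into $n_x$ congruent cubes, let $X$ be their centers, and take $A=(|\Omega_U|/n_x)^{1/2}I$. Then $|\zb(u)-\zb(u')|$ is the $L^2$ norm of the piecewise constant interpolant of $u-u'$. Since $u-u'$ is $2L_U$-Lipschitz, this norm differs from $\|u-u'\|$ by $O(n_x^{-1/d_1})$. For $\delta\le1$ we thus obtain a $(1,\delta)$-encoder with $D=n_x=O(\delta^{-d_1})$, which we call the grid encoder.

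\medskip
\noindent\textbf{Extension.} Give $U\times\Omega_V$ the metric $\varrho=L_G\|u-u'\|+L_V|\yb-\yb'|$. Then $G\in\Lip(U)$ if and only if $(u,\yb)\mapsto G(u)(\yb)$ is $1$-Lipschitz and bounded by $\beta_V$. A real Lipschitz function on a subset of a metric space extends with the same constant \cite{mcshane}. After clipping, every $1$-Lipschitz function from a subset of $U\times\Omega_V$ to $[-\beta_V,\beta_V]$ therefore extends to an element of $\Lip(U)$.

All our lower bounds use this extension. The first one (proved in Appendix \ref{app.vc}) follows the VC dimension method of \cite{yarotsky,bhlm}.

\begin{lemma}\label{lem.vc}
Let $0<\varepsilon<\beta_V$, and suppose that $(U\times\Omega_V,\varrho)$ has a $2\varepsilon$-separated subset with $m$ points. If $\cE(X,L,K,\infty)\le\varepsilon$, then $m\le C_0K\min\{L,K\}\log K$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.approx}]
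For (ii), apply Lemma \ref{lem.vc} to a largest $(2\varepsilon/L_G)$-separated subset of $U$, paired with one fixed $\yb$.

For (i), set
\[
s=\frac{2\varepsilon}{L_G},\qquad\delta=\frac{\varepsilon^2}{10L_G},\qquad\tau=\frac\varepsilon4,\qquad h=\frac{\varepsilon^2}{4L_V}.
\]
Use the grid $(1,\delta)$-encoder and the trunk net \eqref{eq.trunk}. Fix $G\in\Lip(U)$ and $k\le N$, and let $f(u)=G(u)(\yb_k)$.

\medskip
\noindent$\bullet$ \emph{Choice of centers.} Choose $c_1,c_2,\dots$ successively, with $c_m$ a minimizer of $f$ on the compact set
\[
U_m=\{u\in U:\ \|u-c_l\|\ge s+\delta\text{ for all }l<m\}.
\]
Stop when this set is empty. The centers are $s$-separated, so their number $M$ is at most $P_U(\varepsilon)$. Apply Lemma \ref{lem.pou} with $\zb_m=\zb(c_m)$, in this order, and with all radii equal to $s+2\delta$.

\medskip
\noindent$\bullet$ \emph{One-sided error.} Let $u\in U$, and let $m$ be the first index with $\|u-c_m\|<s+\delta$. For every $l\le m$ we have $u\in U_l$, hence $f(c_l)\le f(u)$. Also $|\zb(u)-\zb_m|\le s+2\delta$. By (a), the weights $\psi_l(\zb(u))$ sum to one and vanish for $l>m$. By (b), a positive weight implies
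\[
\|u-c_l\|\le s':=(1+\tau)(s+2\delta)+\delta .
\]
Therefore
\begin{equation}\label{eq.onesided}
\psi_l(\zb(u))>0\quad\Longrightarrow\quad f(u)-L_Gs'\le f(c_l)\le f(u).
\end{equation}
Define
\[
a_k(\ub)=\sum_{l=1}^M\CL_{\beta_V}\big(f(c_l)+L_Gs'/2\big)\,\psi_l(\zb(u)).
\]
Clipping does not increase the distance to $f(u)$. So \eqref{eq.onesided} gives
\[
|a_k(\ub)-G(u)(\yb_k)|\le\frac{L_Gs'}2\le(1+\tau)\varepsilon+\frac52L_G\delta=\varepsilon+\frac{\varepsilon^2}2 .
\]
Carry out this construction for each $k$. By \eqref{eq.trunk},
\[
\Big|\sum_ka_k(\ub)q_k(\yb)-G(u)(\yb)\Big|\le\varepsilon+\frac{\varepsilon^2}2+2hL_V=\varepsilon+\varepsilon^2 .
\]
The clipping in \eqref{eq.don} preserves this bound.

\medskip
\noindent$\bullet$ \emph{Size.} We have $D=n_x=O(\varepsilon^{-2d_1})$ and $N=O(\varepsilon^{-2d_2})$. Lemma \ref{lem.pack} gives $\log P_U(\varepsilon)=O(\varepsilon^{-d_1})$. Hence each $a_k$ has size $O(\varepsilon^{-3d_1-1/2}P_U(\varepsilon))$. Placing them in parallel and adding the trunk net gives total size $O(\varepsilon^{-p+1/2}P_U(\varepsilon))$, with parameters $O(\varepsilon^{-2})$. For small $\varepsilon$ these are at most $K$ and $\varepsilon^{-3}$.
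\end{proof}

\subsection{Proof of Theorem \ref{thm.gen}}\label{pf.gen}

Let $\cN(\theta,\cH)$ be the least cardinality of a subset of $\cH$ that is $\theta$-dense in $\|\cdot\|_{\infty,\infty}$. The next two lemmata are of a standard type and are proved in Appendices \ref{app.oracle} and \ref{app.cover}. We need the leading constant of the first to be close to one.

\begin{lemma}\label{lem.oracle}
Let $\cH$ be a deterministic class of maps bounded by $\beta_V$. For $\tau\in(0,1)$ and $\theta>0$, the estimator \eqref{eq.erm} satisfies
\[
(1-\tau)\EE\cR(\widehat G)\le\inf_{H\in\cH}\cR(H)+\frac{2(\sigma^2+\beta_V^2)\log\cN(\theta,\cH)}{\tau n}+(8\beta_V+2\sigma)\theta .
\]
\end{lemma}

\begin{lemma}\label{lem.cover}
For $1\le\kappa<\infty$ and $0<\theta\le1$, the class $\cH=\cG(X,6,K,\kappa)$ is compact, and $\log\cN(\theta,\cH)\le CK\log(K\kappa/\theta)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.gen}]
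(i) Take $\tau=\varepsilon^2$ and $\theta=\varepsilon^4$. Since $\log K=O(\varepsilon^{-d_1})$, Lemma \ref{lem.cover} gives
\[
\log\cN(\theta,\cH)\le C\varepsilon^{-p-d_1}P_U(\varepsilon)\le C\varepsilon^6n .
\]
By Lemma \ref{lem.oracle} and Theorem \ref{thm.approx}(i), $(1-\varepsilon^2)\EE\cR(\widehat G)\le(\varepsilon+\varepsilon^2)^2+C\varepsilon^4$. Thus $\EE\cR(\widehat G)\le\varepsilon^2+2\varepsilon^3+C\varepsilon^4$, which is at most $(\varepsilon+2\varepsilon^2)^2$ for small $\varepsilon$.

(ii) Let $P=P_U(\varepsilon)$, and let $\rho_u$ be uniform on a $(2\varepsilon/L_G)$-separated set $\{c_1,\dots,c_P\}$. Take any $\rho_y$. For each sign vector $(e_m)_{m\le P}$, extension gives $G\in\Lip(U)$ with $G(c_m)\equiv e_m\varepsilon$. Choose the signs independently and uniformly.

A given $c_m$ is absent from the training inputs with probability at least $1-n/P$. On that event, $e_m$ is uniform given the data. The conditional mean squared error of any prediction at $(c_m,\yb)$ is then at least $\varepsilon^2$. Averaging over $m$ and $\yb$ bounds the Bayes risk, and hence the minimax risk, from below by $(1-n/P)\varepsilon^2$.
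\end{proof}

\subsection{Proof of Corollaries \ref{cor.model} and \ref{cor.data}}\label{pf.cor}

\begin{proof}
Put $\varepsilon_\pm=\varepsilon\pm2\varepsilon^2$. The function $P_U$ is nonincreasing, and $\varepsilon_-\ge(1-4\varepsilon)\varepsilon_+$. Hence \eqref{eq.stable} with $\eta=4\varepsilon$ gives
\begin{equation}\label{eq.pm}
\log P_U(\varepsilon_\pm)=\log P_U(\varepsilon)+O\big(\varepsilon^{1-d_1}+\log\varepsilon^{-1}\big).
\end{equation}
Since $\varepsilon_-+2\varepsilon_-^2\le\varepsilon$, Theorems \ref{thm.approx}(i) and \ref{thm.gen}(i) at accuracy $\varepsilon_-$ bound both $N_\#(\varepsilon,L)$ and $n_\#(\varepsilon)$ by $\varepsilon^{-C}P_U(\varepsilon_-)$. With \eqref{eq.pm}, this proves the upper bounds on their logarithms.

In particular, $\log\log N_\#(\varepsilon,L)=O(\log\varepsilon^{-1})$. Apply Theorem \ref{thm.approx}(ii) with $K=N_\#(\varepsilon,L)$ and take logarithms. Bounding $\min\{L,K\}$ by $L$ or by $K$ gives the two lower bounds in Corollary \ref{cor.model}.

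If $n\le\varepsilon P_U(\varepsilon_+)$, then Theorem \ref{thm.gen}(ii) gives $\cR^*(n,n_y)\ge(1-\varepsilon)\varepsilon_+^2>\varepsilon^2$. So $n_\#(\varepsilon)>\varepsilon P_U(\varepsilon_+)$, and \eqref{eq.pm} gives the lower bound on $\log n_\#(\varepsilon)$.

Finally, $\log P_U(\varepsilon)\asymp\varepsilon^{-d_1}$. The arguments above show that accuracy $\varepsilon$ is reached by every model size or sample size above $\exp(C\varepsilon^{-d_1})$, and by none below $\exp(c\varepsilon^{-d_1})$. Solving for $\varepsilon$ gives the two rates.
\end{proof}

\subsection{Proof of Theorem \ref{thm.lowapprox}}\label{pf.lowapprox}

The grid encoder would bring $d_1$ into the exponent. The following lemma (proved in Appendix \ref{app.enc}) avoids this.

\begin{lemma}\label{lem.enc}
Under Assumption \ref{as.low}, for small $\delta>0$ there is a $(2,\delta)$-encoder with $D=O(\log\delta^{-1})$, $n_x=O(\delta^{-2d_1/(d_1+2)}\log\delta^{-1})$ and $\|A\|_{\max}=O(1)$.
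\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.lowapprox}]
Let $\delta=\varepsilon/(13L_G+2L_V)$. Use the encoder of Lemma \ref{lem.enc} and the trunk net with $h=\delta$. Let $c_1,\dots,c_M$ be a maximal $\delta$-separated subset of $U$, so that $M=O(\delta^{-b})$. Apply Lemma \ref{lem.pou} with centers $\zb(c_m)$, radii $3\delta$ and $\tau=1$.

For $u\in U$ the weights $\psi_m(\zb(u))$ sum to one, and a positive weight implies $\|u-c_m\|\le13\delta$. With $\Theta_{km}=G(c_m)(\yb_k)$, the branch net $\Theta\psi(A\ub)$ therefore gives error at most $13L_G\delta+2L_V\delta=\varepsilon$. The total size is
\[
O\big(n_xD+MN+M\log^{3/2}\delta^{-1}+N\log 2N\big)=O(\delta^{-b-d_2}),
\]
because $n_xD=O(\delta^{-2})$ and $b+d_2\ge2$. The parameters are $O(\delta^{-1})$.

For the lower bound, take a largest $(2\varepsilon/L_G)$-separated set $U_\varepsilon\subset U$ and a largest $(2\varepsilon/L_V)$-separated set $Y_\varepsilon\subset\Omega_V$. By \eqref{eq.exactdim},
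\begin{equation}\label{eq.product}
U_\varepsilon\times Y_\varepsilon\text{ is $2\varepsilon$-separated in $\varrho$},\qquad |U_\varepsilon\times Y_\varepsilon|\ge c\varepsilon^{-b-d_2}.
\end{equation}
Lemma \ref{lem.vc} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm.lowgen}}\label{pf.lowgen}

The class $\cH$ may have many more than $n$ free parameters, so Lemma \ref{lem.oracle} is too weak. We first estimate $G$ at the training inputs, using all $nn_y$ observations. We then pass to new inputs by the next lemma. Its proof (Appendix \ref{app.transport}) adapts the multiscale transport argument of \cite{dudley,weed}, with the mass of the empirical measure doubled.

\begin{lemma}\label{lem.transport}
Under Assumption \ref{as.low}, let $u_1,\dots,u_n$ be independent with law $\rho_u$. There is a random variable $\Gamma$, with $\EE\Gamma\le C\omega_b(n)$, for which the following holds. If a Borel function $g:U\to[0,\infty)$ and numbers $g_1,\dots,g_n,\Lambda\ge0$ satisfy $g(u)\le g_i+\Lambda\|u-u_i\|^2$ for all $u$ and $i$, then
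\[
\int g\,d\rho_u\le\frac2n\sum_{i=1}^ng_i+\Lambda\Gamma .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.lowgen}]
Let $T=nn_y$ and $\varepsilon=T^{-1/(2+b+d_2)}$. Use the grid $(1,\varepsilon)$-encoder and the trunk net with $h=\varepsilon$.

\medskip
\noindent$\bullet$ \emph{The class.} Scanning $u_1,\dots,u_n$ in order, select a maximal subset $c_1,\dots,c_M$ whose codes $\zb_m=\zb(c_m)$ are $2\varepsilon$-separated. For $m\ne l$,
\begin{equation}\label{eq.centers}
\varepsilon<\|c_m-c_l\|\le2|\zb_m-\zb_l| .
\end{equation}
In particular $M\le C_U\varepsilon^{-b}$.

Let $J\ge1$ be the least integer with $2^J\varepsilon\ge2\beta_U|\Omega_U|^{1/2}$. The right side bounds the distance between any two codes. Apply Lemma \ref{lem.pou}, with $\tau=1$, to the balls with centers $\zb_m$ and radii $2^j\varepsilon$ for $m\le M$ and $1\le j\le J$, listed by increasing $j$. Let $\varphi_m(u)$ be the total weight at $\zb(u)$ of the balls centered at $\zb_m$. By (a), $\sum_m\varphi_m=1$ on $U$. Define
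\begin{equation}\label{eq.class}
\cH=\Big\{\sum_{k,m}\Theta_{km}\varphi_m(u)q_k(\yb):\ |\Theta_{km}|\le\beta_V,\ \ |\Theta_{km}-\Theta_{kl}|\le2L_G|\zb_m-\zb_l|\ \text{ for all }k,m,l\Big\}.
\end{equation}
Its elements are six-layer DeepONets bounded by $\beta_V$. The class is compact and convex, depends only on the inputs, and lies in a linear space of dimension at most $\nu=MN\le C\varepsilon^{-b-d_2}$. Note that $\nu/T\le C\varepsilon^2$.

\medskip
\noindent$\bullet$ \emph{Two properties of the class.} Let $r(u)=\min_m|\zb(u)-\zb_m|$. By maximality, $r(u)\le\|u-u_i\|+3\varepsilon$ for every $i$. The first ball containing $\zb(u)$ has radius at most $2\max\{\varepsilon,r(u)\}$, and all later balls have weight zero. By (b),
\begin{equation}\label{eq.local}
\varphi_m(u)>0\quad\Longrightarrow\quad|\zb(u)-\zb_m|\le4\|u-u_i\|+12\varepsilon\quad\text{for every }i .
\end{equation}
By \eqref{eq.centers}, the choice $\Theta_{km}=G(c_m)(\yb_k)$ defines an element $H^*\in\cH$. Using \eqref{eq.trunk}, and \eqref{eq.local} with $u=u_i$, we get
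\begin{equation}\label{eq.bias}
\|H^*(u_i)-G(u_i)\|_{L^\infty(\Omega_V)}\le C\varepsilon\qquad\text{for every }i .
\end{equation}
For any $H\in\cH$,
\[
H(u)(\yb)-H(u_i)(\yb)=\sum_{k,m,l}q_k(\yb)\varphi_m(u)\varphi_l(u_i)(\Theta_{km}-\Theta_{kl}).
\]
By \eqref{eq.local}, each nonzero term has $|\zb_m-\zb_l|\le C(\|u-u_i\|+\varepsilon)$. The constraint in \eqref{eq.class} then gives
\begin{equation}\label{eq.stab}
\|H(u)-H(u_i)\|_{L^\infty(\Omega_V)}\le C(\|u-u_i\|+\varepsilon)\qquad\text{for all }u\in U\text{ and all }i .
\end{equation}

\noindent$\bullet$ \emph{Error at the observed points.} Let $\|F\|_S^2=T^{-1}\sum_{i,j}F(u_i)(\yb_{ij})^2$, with the corresponding inner product on $\RR^T$. Put $\Delta=\widehat G-H^*$. Comparing the losses of $\widehat G$ and $H^*$ gives
\[
\|\Delta\|_S^2\le2\langle\Delta,\xi\rangle_S+2\langle\Delta,G-H^*\rangle_S .
\]
Let $\Pi$ be the orthogonal projection of $\RR^T$ onto the span of the evaluation vectors of $\cH$. It has rank at most $\nu$ and is independent of the noise. By \eqref{eq.bias}, $\|\Delta\|_S\le2\|\Pi\xi\|_S+C\varepsilon$. Since $\EE\|\Pi\xi\|_S^2\le\sigma^2\EE\nu/T$, we obtain
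\begin{equation}\label{eq.insample}
\EE\|\Delta\|_S^2\le C\varepsilon^2 .
\end{equation}

\noindent$\bullet$ \emph{Error at the observed inputs.} Condition on $u_1,\dots,u_n$, and let $\mu=(n^{-1}\sum_i\delta_{u_i})\otimes\rho_y$. Let $F$ range over $\cH-H^*$. Then $|F|\le2\beta_V$ and $\EE\|F\|_S^2=\|F\|_{L^2(\mu)}^2$.

We use the contraction inequality with an offset \cite{meir}. It states that for independent uniform signs $e_t$, a $\lambda$-Lipschitz function $\phi$, and arbitrary real functionals $B,F_t$ of $F$,
\[
\EE\sup_F\Big(B(F)+\sum_te_t\phi(F_t)\Big)\le\EE\sup_F\Big(B(F)+\lambda\sum_te_tF_t\Big).
\]
Symmetrization, followed by this inequality for $\phi(x)=x^2$ on $[-2\beta_V,2\beta_V]$, gives
\begin{align*}
\EE\sup_F\big(\|F\|_{L^2(\mu)}^2-2\|F\|_S^2\big)
&\le\EE\sup_F\Big(\frac4T\sum_{i,j}e_{ij}F(u_i)(\yb_{ij})^2-\|F\|_{L^2(\mu)}^2\Big)\\
&\le\EE\sup_F\Big(\frac{16\beta_V}T\sum_{i,j}e_{ij}F(u_i)(\yb_{ij})-\|F\|_{L^2(\mu)}^2\Big).
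\end{align*}
Enlarge the last supremum to the span of $\cH$, and let $(f_l)$ be an orthonormal basis of this span in $L^2(\mu)$. Elements of norm zero vanish almost surely at all sample points. Completing the square shows that the supremum equals $64\beta_V^2\sum_lZ_l^2$, where $Z_l=T^{-1}\sum_{i,j}e_{ij}f_l(u_i,\yb_{ij})$. Since $\EE Z_l^2=1/T$, its expectation is at most $64\beta_V^2\nu/T\le C\varepsilon^2$. Together with \eqref{eq.bias} and \eqref{eq.insample}, this yields
\begin{equation}\label{eq.mu}
\EE\|\widehat G-G\|_{L^2(\mu)}^2\le C\varepsilon^2 .
\end{equation}

\noindent$\bullet$ \emph{Error at new inputs.} Let $g(u)=\|\widehat G(u)-G(u)\|_{L^2(\rho_y)}^2$. By \eqref{eq.stab} and Assumption \ref{as.G},
\[
g(u)\le2g(u_i)+C\varepsilon^2+C\|u-u_i\|^2\qquad\text{for all }u\text{ and }i .
\]
Lemma \ref{lem.transport} gives $\cR(\widehat G)\le4\|\widehat G-G\|_{L^2(\mu)}^2+C\varepsilon^2+C\Gamma$. Taking expectations and using \eqref{eq.mu} proves \eqref{eq.lowup}.

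\medskip
\noindent$\bullet$ \emph{Lower bound.} We bound $\cR^*$ from below by three terms separately.

First, take $\varepsilon=c'n^{-1/b}$ with $c'$ small. By \eqref{eq.exactdim}, $P_U(\varepsilon)\ge2n$, so Theorem \ref{thm.gen}(ii) gives $\cR^*\ge cn^{-2/b}$.

Second, by \eqref{eq.exactdim} there are $c_1,c_2\in U$ at distance at least a positive constant. Give them masses $1-1/(2n)$ and $1/(2n)$. For a small constant $a$, there are operators $G_\pm\in\Lip(U)$ with $G_\pm(c_1)\equiv0$ and $G_\pm(c_2)\equiv\pm a$. With probability at least $1/2$, the input $c_2$ is not sampled. As in the proof of Theorem \ref{thm.gen}(ii), $\cR^*\ge a^2/(4n)$.

Third, we use Assouad's method \cite{tsybakov}. Take $\varepsilon=c'T^{-1/(2+b+d_2)}$, and let $\rho_u,\rho_y$ be uniform on the sets $U_\varepsilon,Y_\varepsilon$ of \eqref{eq.product}. Assign independent uniform values $\pm\varepsilon$ to the points of $U_\varepsilon\times Y_\varepsilon$ and extend to $\Lip(U)$. If two assignments differ at one point, the Kullback--Leibler divergence between the laws of the data is
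\[
\frac{T}{|U_\varepsilon\times Y_\varepsilon|}\cdot\frac{(2\varepsilon)^2}{2\sigma^2}\le CT\varepsilon^{2+b+d_2}\le\frac12
\]
for small $c'$. By Pinsker's inequality, their total variation distance is at most $1/2$. So at each point, any estimator has the wrong sign with probability at least $1/4$. Hence $\cR^*\ge\varepsilon^2/4$. The three bounds give \eqref{eq.lowlow}.
\end{proof}

\section{Conclusion}\label{sec.concl}

For Lipschitz operators on Lipschitz inputs, one packing number gives the leading term of both the logarithmic model size and the logarithmic sample size, and six layers attain it. For low-dimensional inputs, the minimax error has two regimes, governed by $nn_y$ and by $n$.

Some questions remain. We have not evaluated $\varepsilon^{d_1}\log P_{U_*}(\varepsilon)$, and we do not claim that it converges. For exponentially large depth we determine $\log N_\#$ only within a factor of two. In the low-dimensional case, one logarithm separates the bounds in Theorem \ref{thm.lowapprox}, and those in Theorem \ref{thm.lowgen} when $b=2$.

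\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem.pack}}\label{app.pack}

\begin{proof}
Write $d=d_1$ and $\gamma=\gamma_1$. For $0<\zeta\le1$, let $S_\zeta=\{\xb\in\Omega_U:x_1\ge\gamma-2\gamma\zeta\}$. This slab has volume $\zeta|\Omega_U|$.

\medskip
\noindent$\bullet$ \emph{Classification on a slab.} We claim that for small $h>0$, the set $U_*$ splits into $Q$ classes with
\begin{equation}\label{eq.classes}
\log Q\le C\big(\zeta h^{-d}+h^{1-d}+\log h^{-1}\big),
\end{equation}
such that two functions in one class differ by at most $h$ on $S_\zeta$.

Tile $S_\zeta$ by a grid of $O((1+\zeta/h)h^{1-d})$ congruent boxes of diameter at most $h/(4L_U)$. Order the boxes so that consecutive ones share a face. Classify $u$ by the integers $\lfloor2u(\xb)/h\rfloor$ at the box centers. The first integer has $O(h^{-1})$ possible values. Each later one differs from its predecessor by at most one. This gives \eqref{eq.classes}. Two functions in one class differ by less than $h/2$ at the centers, and hence by at most $h$ on $S_\zeta$.

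\medskip
\noindent$\bullet$ \emph{Order of growth.} With $\zeta=1$ and $h=s|\Omega_U|^{-1/2}$, each class has $L^2$ diameter at most $s$. Hence $\log\cM(s,U_*)\le Cs^{-d}$.

Conversely, split $\Omega_U$ into $m^d$ congruent cubes with centers $\xb_j$. For large $m$, the sum of any subfamily of the cones $L_U(\gamma/m-|\xb-\xb_j|)_+$ belongs to $U_*$. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov}, there are at least $2^{m^d/8}$ subfamilies, any two of which differ in at least $m^d/8$ cones. The corresponding sums are $(c/m)$-separated. Taking $m=\lfloor c/s\rfloor$ gives $\log\cM(s,U_*)\ge c's^{-d}$.

\medskip
\noindent$\bullet$ \emph{Stability.} Take $\zeta=4\eta\le1/2$ and $h=s(2|\Omega_U|)^{-1/2}$. Define
\[
\Phi(\xb)=\big(-\gamma+(1-\zeta)(x_1+\gamma),\,x_2,\dots,x_d\big).
\]
This map is $1$-Lipschitz and sends $\Omega_U$ onto the closure of $\Omega_U\setminus S_\zeta$. So $u\circ\Phi\in U_*$ for every $u\in U_*$. If $u,u'$ lie in one class and $\|u-u'\|>(1-\eta)s$, then
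\[
\|u\circ\Phi-u'\circ\Phi\|^2=\frac1{1-\zeta}\int_{\Omega_U\setminus S_\zeta}(u-u')^2
>\frac{(1-\eta)^2-\zeta/2}{1-\zeta}\,s^2\ge s^2 .
\]
Thus a $(1-\eta)s$-separated set has at most $\cM(s,U_*)$ elements in each class. Therefore $\cM((1-\eta)s,U_*)\le Q\,\cM(s,U_*)$, and \eqref{eq.classes} gives \eqref{eq.stable}.
\end{proof}

\section{Proof of Lemmata in Section \ref{sec.proofs}}

\subsection{Proof of Lemma \ref{lem.pou}}\label{app.pou}
\begin{proof}
Let $J=\lceil\sqrt{D/\tau}\,\rceil$ and $h=2/J$. The function
\[
\phi(t)=h\big(t_++(-t)_+\big)+2h\sum_{j=1}^{J-1}\big((t-jh)_++(-t-jh)_+\big)
\]
is the piecewise linear interpolant of $t^2$ at the points $jh$, $|j|\le J$, continued linearly outside $[-2,2]$. Hence $\phi(t)\ge\min\{t^2,4\}$ for all $t$, and $\phi(t)\le t^2+h^2/4\le t^2+\tau/D$ for $|t|\le2$. Put
\[
Q_m(\zb)=\sum_{i=1}^D\phi\Big(\frac{z_i-z_{m,i}}{s_m}\Big),\qquad
\chi_m=\Big(\frac{1+2\tau-Q_m}{\tau}\Big)_+ .
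\]
If $|\zb-\zb_m|\le s_m$, then $Q_m\le1+\tau$, so $\chi_m\ge1$. If $|\zb-\zb_m|\ge(1+\tau)s_m$, then $Q_m\ge\min\{(1+\tau)^2,4\}\ge1+2\tau$, so $\chi_m=0$. Define
\[
R_0=1,\qquad R_m=(1-\chi_1-\dots-\chi_m)_+,\qquad\psi_m=R_{m-1}-R_m .
\]
Then $\psi_m\ge0$ and $\psi_1+\dots+\psi_m=1-R_m\le1$. If $\chi_m\ge1$ then $R_m=0$, which gives (a). If $\psi_m>0$ then $\chi_m>0$, which gives (b).

The five hidden layers compute the following quantities.
\begin{enumerate}
\item The vectors $(\pm A\ub)_+$, whose difference is $\zb=A\ub$. This takes $2\|A\|_0$ parameters.
\item The $2JDM$ positive parts that occur in the $Q_m$, with at most three parameters each.
\item The $\chi_m$, with $O(JDM)$ parameters.
\item The sums of the $\chi_m$ over all dyadic blocks of indices. These sums are nonnegative, so ReLU leaves them unchanged. Each index lies in $O(\log2M)$ blocks.
\item The $R_m$. Each set $\{1,\dots,m\}$ is a disjoint union of $O(\log2M)$ dyadic blocks.
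\end{enumerate}
The output $\Theta\psi$ is linear in $(R_0,\dots,R_M)$, with at most $2\|\Theta\|_0$ nonzero coefficients. Adding these counts gives the size. The bound on the parameters follows from the formulas.
\end{proof}

\subsection{Proof of Lemma \ref{lem.vc}}\label{app.vc}
\begin{proof}
Choose $a\in(\varepsilon,\beta_V]$ such that the $m$ points have pairwise distances at least $2a$. Every assignment of values $\pm a$ extends to an element of $\Lip(U)$, and some network approximates it with error less than $a$. So the class realizes all $2^m$ sign patterns on these points. We now bound the number of patterns from above.

A layer whose parameters are all zero makes the earlier layers irrelevant, so we may assume $L\le K+1$. A neuron whose incoming weights and bias are all zero can be deleted. After padding with zeros, we may therefore assume that all hidden widths and $N$ equal $K$. Each member of the class then belongs to a family specified by the two depths and by $K$ parameter positions, the other parameters being zero. The number of families is at most
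\begin{equation}\label{eq.families}
L^2(4LK^2)^K\le K^{CK}.
\end{equation}

We use the following form of Warren's bound \cite[Theorem 8.3]{ab}. For $r\ge K$ polynomials $f_1,\dots,f_r$ of degree at most $\ell$ on $\RR^K$, the vector $(\mathbf 1\{f_i>0\})_{i\le r}$ takes at most $2(2er\ell/K)^K$ values.

Fix a family. Partition its parameter space $\RR^K$, layer by layer, according to which neurons are active at the $m$ points. On each part obtained from the first $\ell-1$ layers, the pre-activations of layer $\ell$ are at most $2Km$ polynomials of degree at most $\ell$. On each final part, the unclipped outputs are $m$ polynomials of degree at most $2L$, and clipping preserves their signs. Warren's bound with $r=2Km$ shows that each of these at most $L$ steps multiplies the count by at most $2(8emL)^K$. Hence
\[
2^m\le K^{CK}\big(2(8emL)^K\big)^L .
\]
For $t=m/(KL)$, and using $L\le K+1$, this gives $t\le C\log K+\log_2t$. Therefore $t\le C\log K$.
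\end{proof}

\subsection{Proof of Lemma \ref{lem.oracle}}\label{app.oracle}
\begin{proof}
For $H\in\cH$, let $\Delta_{ij}=(H-G)(u_i)(\yb_{ij})$ and
\[
Z_i(H)=\frac1{n_y}\sum_j\big(\Delta_{ij}^2-2\xi_{ij}\Delta_{ij}\big),\qquad \bar Z(H)=\frac1n\sum_iZ_i(H).
\]
The $Z_i(H)$ are independent with mean $\cR(H)$. The estimator $\widehat G$ minimizes $\bar Z$, so $\EE\bar Z(\widehat G)\le\inf_H\cR(H)$.

Let $t=\tau/(2\sigma^2+2\beta_V^2)$. Jensen's inequality in $j$ and the sub-Gaussian bound give
\[
\EE e^{-tZ_i(H)}\le\EE e^{-t(1-2t\sigma^2)\Delta_{11}^2}
\le1-t(1-2t\sigma^2-2t\beta_V^2)\cR(H)\le e^{-t(1-\tau)\cR(H)} .
\]
The middle step uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\Delta_{11}^2\le4\beta_V^2$. Thus $W(H)=(1-\tau)\cR(H)-\bar Z(H)$ satisfies $\EE e^{tnW(H)}\le1$. By Jensen's inequality, the expected maximum of $W$ over a smallest $\theta$-dense subset is at most $\log\cN(\theta,\cH)/(tn)$.

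Changing $H$ uniformly by at most $\theta$ changes $W(H)$ by at most $8\beta_V\theta+2\theta(nn_y)^{-1}\sum_{i,j}|\xi_{ij}|$. Since $\EE|\xi_{ij}|\le\sigma$,
\[
\EE W(\widehat G)\le\frac{\log\cN(\theta,\cH)}{tn}+(8\beta_V+2\sigma)\theta .
\]
Adding the bound on $\EE\bar Z(\widehat G)$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem.cover}}\label{app.cover}
\begin{proof}
By \eqref{eq.families}, $\cH$ is a union of at most $K^{CK}$ families, each parametrized by $[-\kappa,\kappa]^K$ and of width at most $K$. The coordinates of the inputs are bounded by $\max\{\beta_U,\gamma_2\}$. By induction, the values in layer $\ell$ are $O((2K\kappa)^\ell)$. Changing every parameter by at most $\eta$ changes these values by $O(\ell(2K\kappa)^\ell\eta)$. As $\ell\le6$ and $N\le K$, the map from parameters to operators is Lipschitz from the maximum norm to $\|\cdot\|_{\infty,\infty}$, with constant $O((K\kappa)^{13})$. This gives compactness. A parameter grid of spacing $c\theta(K\kappa)^{-13}$ in each family gives the covering bound.
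\end{proof}

\subsection{Proof of Lemma \ref{lem.enc}}\label{app.enc}
\begin{proof}
Let $\alpha=2/(d_1+2)$. A difference $w$ of two elements of $U$ is $2L_U$-Lipschitz and bounded by $2\beta_U$. So $|w|\ge\|w\|_{L^\infty}/2$ on a set of volume at least $c\|w\|_{L^\infty}^{d_1}$, which gives
\begin{equation}\label{eq.interp}
\|w\|_{L^\infty}\le C\|w\|^\alpha .
\end{equation}
Let $U_0$ be a maximal $\delta^{3/\alpha}$-separated subset of $U$. Then $\log|U_0|=O(\log\delta^{-1})$.

Draw the sensors independently and uniformly from $\Omega_U$, and let $\|w\|_X^2=|\Omega_U|n_x^{-1}\sum_jw(\xb_j)^2$. Fix $w\in U_0-U_0$ and put $t=\max\{\|w\|,\delta/4\}$. By \eqref{eq.interp}, the variables $|\Omega_U|w(\xb_j)^2$ are at most $Ct^{2\alpha}$ and have variance at most $Ct^{2\alpha+2}$. Bernstein's inequality gives
\[
\PP\big(\big|\|w\|_X^2-\|w\|^2\big|>t^2/2\big)\le2\exp(-cn_x\delta^{2-2\alpha}).
\]
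With $n_x=\lceil C\delta^{2\alpha-2}\log\delta^{-1}\rceil$, a union bound gives sensors for which this deviation is at most $t^2/2$ for every $w\in U_0-U_0$. Here $2-2\alpha=2d_1/(d_1+2)$.

For any $r\ge2$ vectors, there is a matrix $B$ with $D=O(\log r)$ rows and entries $\pm D^{-1/2}$ that changes each squared norm by a factor in $[1/2,3/2]$ \cite{achlioptas}. Apply this to the sensor vectors $\wb$ of the functions $w\in U_0-U_0$, and set $A=(|\Omega_U|/n_x)^{1/2}B$. If $\|w\|\ge\delta/4$, then $|A\wb|/\|w\|\in[1/2,3/2]$. Otherwise both $\|w\|$ and $|A\wb|$ are below $\delta/2$. So $A$ defines a $(2,\delta/2)$-encoder of $U_0$.

Any $u\in U$ is within $\delta^{3/\alpha}$ of some $u_0\in U_0$. The Frobenius norm of $B$ is $\sqrt{n_x}=O(\delta^{-1})$. By \eqref{eq.interp},
\[
|\zb(u)-\zb(u_0)|\le\sqrt{n_x|\Omega_U|}\,\|u-u_0\|_{L^\infty}=O(\delta^2).
\]
The encoder inequalities therefore extend to $U$ with an additional error $O(\delta^2)$, which is at most $\delta/2$ for small $\delta$.
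\end{proof}

\subsection{Proof of Lemma \ref{lem.transport}}\label{app.transport}
\begin{proof}
Let $J=\lceil b^{-1}\log_2(2n)\rceil$. For $1\le j\le J$, take a maximal $2^{-j}$-separated set $U_j\subset U$. Map each $u\in U$ to its nearest point in $U_J$, and each point of $U_{j+1}$ to its nearest point in $U_j$, breaking ties by a fixed order. The fibers of the composed maps form nested Borel partitions $\mathcal P_j$ of $U$. Put $\mathcal P_0=\{U\}$. For each $j$, the partition $\mathcal P_j$ has $O(2^{jb})$ cells, each of diameter $O(2^{-j})$.

Let $\rho_n=n^{-1}\sum_i\delta_{u_i}$, and give each sample $u_i$ capacity $2/n$. Process the levels $j=J,J-1,\dots,0$. In each cell, assign as much as possible of its unassigned $\rho_u$-mass to the samples in that cell, in proportion to their remaining capacities.

When a cell $E$ has been processed, all assignments involving $E$ are internal to $E$, and either its mass or its capacity is exhausted. Its unassigned mass is therefore $(\rho_u(E)-2\rho_n(E))_+$. For $E=U$ this is zero. We obtain measures $\pi_i$ with $\sum_i\pi_i=\rho_u$ and $\pi_i(U)\le2/n$. Mass assigned at level $j$ travels a distance $O(2^{-j})$, so
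\[
\sum_i\int\|u-u_i\|^2\,d\pi_i(u)\le\Gamma:=C4^{-J}+C\sum_{j=1}^J4^{-j}\sum_{E\in\mathcal P_j}\big(\rho_u(E)-2\rho_n(E)\big)_+ .
\]
Integrating $g(u)\le g_i+\Lambda\|u-u_i\|^2$ against $\pi_i$ and summing over $i$ gives the stated inequality.

If $\rho_u(E)>0$, Chebyshev's inequality gives
\[
\EE\big(\rho_u(E)-2\rho_n(E)\big)_+\le\rho_u(E)\,\PP\big(\rho_n(E)<\rho_u(E)/2\big)\le\frac4n .
\]
Hence
\[
\EE\Gamma\le Cn^{-2/b}+\frac Cn\sum_{j=1}^J2^{j(b-2)}\le C\omega_b(n). \qedhere
\]
\end{proof}

\end{document}
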